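# Conjoining rescues cooperation in arbitrary societies beyond weak selection

Claude

*Autonomous unpublished manuscript*

### Death–Birth updating with benefit-to-cost ratio at least two

## Abstract

**Joining uncooperative societies can favor cooperation. This effect has been established mainly for particular topologies and in the limit of weak selection, where the advantage is infinitesimal. Here we prove that it holds for arbitrary societies at any fixed selection strength, with an advantage as large as desired. We study the donation game with averaged payoffs and death–Birth updating. We assume $b/c>3/2$ when fitness is exponential in payoff, and $b/c\ge2$ when it is linear. Constants depend on $b/c$ and on the selection strength. Any network with $N$ members and degeneracy $d$ can be tied to $O(d+\log N+\log(1/\varepsilon))$ new broker nodes so that the fixation probability of a defector is at most $\varepsilon$ times that of a cooperator. The term $\log N$ disappears if no society holds more than half of the population. For societies of bounded size, one tie per society suffices, and the number of brokers does not depend on the number of societies. Cliques show that the term $d$ is necessary at every selection strength. Expanders show that the term $\log N$ is necessary at every sufficiently small fixed strength.**

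## 1. Introduction

Whether cooperation spreads depends on who interacts with whom [2,3]. Fotouhi, Momeni, Allen and Nowak [1] discovered that cliques, stars and rich clubs, which inhibit cooperation on their own, promote it once they are joined through gate nodes and brokers. They suggested that well-managed connectivity could promote cooperation globally. They also asked whether large cliques can be conjoined so that the required benefit stays bounded.

Their results concern specific families and numerical examples in the limit of weak selection. In that limit both strategies fix with probability close to the neutral value, and each prevails about half of the time. Here we ask whether societies of arbitrary structure can be conjoined so that cooperation prevails almost all of the time, at a given selection strength, and how many brokers this takes.

Individuals occupy the nodes of a finite, connected, unweighted, undirected graph without loops. Node $x$ has degree $k_x$ and strategy $s_x$, equal to 1 for cooperation and 0 for defection. We set the cost to 1 and fix the benefit $b>1$. If $y_x$ is the fraction of cooperators among the neighbors of $x$, the payoff of $x$ is $f_x=by_x-s_x$. Its fitness is $F(f_x)$, where either

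$$F(f)=e^{\delta f}\quad(\delta>0)\qquad\text{or}\qquad F(f)=1+\delta f\quad(0<\delta<1).$$

Each node updates at rate one and copies a neighbor chosen with probability proportional to fitness. We write $\rho_{\mathrm C}$ and $\rho_{\mathrm D}$ for the fixation probabilities of a single cooperator and a single defector placed at a uniformly random node.

A *population* is any graph $G$ with $N$ nodes, called *members*. Its connected components are its *societies*, and $n$ is the size of the largest one. A *conjoining* is a connected graph that contains $G$ as an induced subgraph. The added nodes are *brokers*. They play and update like everyone else, and mutants can arise among them. We write $M$ for the total number of nodes.

For $0<\varepsilon\le1/2$, a conjoining is an *$\varepsilon$-rescue* if $\rho_{\mathrm D}\le\varepsilon\rho_{\mathrm C}$. In the limit of rare, unbiased mutation, everyone then cooperates for a fraction $\rho_{\mathrm C}/(\rho_{\mathrm C}+\rho_{\mathrm D})\ge1-\varepsilon$ of the time [15].

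Under weak selection, coalescing random walks give an exact criterion on every graph [3,4], which has been applied to community structure [1,5]. At fixed selection the general problem is computationally hard [6]. There are results for cycles [7], for lattices at small $\delta$ [8], and for particular models of communities and demes [9,10]. The closest work is that of Svoboda and Chatterjee [11,12], who construct networks that promote cooperation beyond weak selection. With accumulated payoffs, the networks of [12] do so for every $b>1$. Chowdhury [13,14] designs edge weights for Birth–death updating. These constructions choose the whole network or its weights. In our problem the societies are given, and they may contain almost the entire population.

We first show that a chain of stars acts as a valve, which transmits cooperation and blocks defection. This holds for $b>3/2$ with exponential fitness and for $b\ge2$ with linear fitness. In these ranges we use the valve to rescue every population, first with one tie per society (Theorem 2), and then with few brokers (Theorem 4, the main result). Finally we show that the latter number of brokers is optimal in the worst case when $\delta$ is small and fixed (Corollary 6). The main text states the results, and the Supplementary Information (SI) proves them.

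Throughout, $C$ and $c$ are positive constants that depend only on $b$ and $F$, unless stated otherwise. They may change from line to line.

## 2. Star-like structures

A *chain* consists of $L$ stars, each with $B$ leaves, whose hubs form a path. Suppose that a cooperating star is next to a defecting star. The cooperating hub is the fitter of the two, so it is copied more often. However, a hub that has just adopted cooperation is less likely to convert its own leaves. For large $B$, the resulting odds in favor of cooperation approach a number $\Lambda$, given by

$$\log\Lambda=2\log\frac{F(b-1)}{F(0)}-\int_0^1\left[\frac1{1-x+r_1x}-\frac{r_0}{1-x+r_0x}\right]dx, \tag{1}$$

where $r_1=F(b-1)/F(b)$ and $r_0=F(-1)/F(0)$.

All our constructions require only that $\Lambda>1$. As shown in Section S2:

- For exponential fitness, $\Lambda=e^{\delta(2b-3)}$. The condition is therefore $b>3/2$, at every $\delta>0$.
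- For linear fitness, the condition holds if $b\ge2$, at every $\delta\in(0,1)$. It also holds if $b>3/2$ and $\delta$ is small enough.

The value $3/2$ is the weak-selection threshold found for large clusters and rings of stars in [3,1].

We place the chain between two groups of societies. A *bloc* is a connected graph $W$ that is attached to the rest of the network by a single tie, at a node $g$ called its *gate*. The degree $k_g$ includes this tie. We say that the bloc has *inertia at most $\Gamma$*, where $\Gamma\ge1$, if the following hold whatever the rest of the network is.

**(I1)** Start from any state in which $g$ cooperates. With probability at least $e^{-\Gamma}$, all of $W$ cooperates at some time $t\le e^{\Gamma}k_g$, and $g$ has cooperated throughout $[0,t]$.

**(I2)** Start from a single defector at $x$, with every other node of the network cooperating. The probability that $g$ is ever a defector, summed over $x\in W$, is at most $e^{\Gamma}$.

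**Theorem 1.** *Suppose $\Lambda>1$. There are constants $B$, $k_0$ and $C$ with the following property. Take two blocs of inertia at most $\Gamma$, with gate degrees $k_1\ge k_2\ge k_0$. Tie their gates to the two end hubs of a chain of*

$$L\ge C\left(\Gamma+\log\frac{k_1}{k_2}+\log\frac1\varepsilon\right)$$

*stars with $B$ leaves each. Then $\rho_{\mathrm D}\le\varepsilon\rho_{\mathrm C}$ and $\rho_{\mathrm D}<1/M$. If also $L\ge C\log k_1$, then $\rho_{\mathrm C}>1/M$.*

A gate of high degree seldom copies the chain. When both gates have high degree, the two effects cancel, so only their ratio enters the first condition. It remains to organize arbitrary societies into blocs of low inertia.

## 3. Cohesive communities

The simplest bloc is a star of societies, in which one broker is tied to one member of each society. This generalizes the star of cliques in [1]. Its inertia is bounded independently of the number of societies.

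**Theorem 2.** *Suppose $\Lambda>1$. Every population has an $\varepsilon$-rescue with at most*

$$C\left(\min\{N,e^{Cn}\}+\log\frac1\varepsilon\right)$$

*brokers, in which the brokers form a tree and each society receives exactly one new tie. That tie may be placed at any prescribed member.*

Thus, for given $n$ and $\varepsilon$, a bounded group of brokers can rescue any number of societies of size at most $n$. Moreover, cliques of any size can be rescued with a benefit that does not grow with their size. This answers the fixed-selection version of the question in [1].

For a single clique, Theorem 2 uses a linear number of brokers. No wiring does better.

**Theorem 3.** *For every $b>1$ and either fitness function, at any selection strength, there is $\gamma>0$ such that the following holds for all large $n$. Every conjoining of the $n$-clique with at most $\gamma n$ brokers has $\rho_{\mathrm C}\le e^{-\gamma n}$ and $\rho_{\mathrm D}\ge\gamma$.*

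## 4. Core–periphery structures

In the conjoined rich clubs of [1], a small core determines the outcome for a large periphery. The same can be arranged when the periphery has an arbitrary network of its own. We tie every member of a bloc to each of $h$ core brokers.

The required $h$ depends on the *degeneracy* $d$ of $G$, which is the largest minimum degree of a subgraph of $G$. It is at most the maximum degree, and is often much smaller. For example, planar networks have $d\le5$. A network grown by attaching each newcomer to at most $m$ earlier nodes has $d\le m$, however large its hubs become.

**Theorem 4.** *Suppose $\Lambda>1$. Every population with $N$ members, degeneracy $d$ and largest society of size $n$ has an $\varepsilon$-rescue with at most*

$$C\left(d+\log\frac{N}{N-n+1}+\log\frac1\varepsilon\right)$$

*brokers, in which each member receives at most $C(d+1)$ new ties. With at most $C(d+\log N+\log(1/\varepsilon))$ brokers, one can also ensure $\rho_{\mathrm C}>1/M>\rho_{\mathrm D}$.*

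For a single society the middle term is $\log N$. If no society holds more than half of the population, it is at most $\log2$. The number of brokers is then independent of the population size.

## 5. Random graphs and expanders

A graph on $N$ nodes is an *$\eta$-expander* if every set $X$ of at most $N/2$ nodes has at least $\eta|X|$ ties to its complement. For every $k\ge3$ there is $\eta>0$ such that a random $k$-regular graph is an $\eta$-expander with probability tending to one [16].

**Theorem 5.** *Fix $b>1$ and an integer $k>b$. There is $\delta_0(b,k)>0$ such that, for either fitness function with $0<\delta\le\delta_0$ and for every $\eta>0$, there is $\gamma>0$ with the following property. Let $G$ be a $k$-regular $\eta$-expander with $N$ sufficiently large.*

*(a) Every conjoining with at most $\gamma\log N$ brokers has $\rho_{\mathrm C}<1/M<\rho_{\mathrm D}$.*

*(b) Every conjoining with at most $\gamma N$ new ties has $\rho_{\mathrm C}\le e^{-\gamma N}\rho_{\mathrm D}$.*

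Suppose that also $\Lambda>1$ and that $\varepsilon$ is fixed. For such a society, Theorem 4 is then optimal up to constant factors in both brokers and ties. The two theorems also quantify the benefit of a second society. One such expander requires order $\log N$ brokers, whereas two disjoint copies of it together require only a bounded number.

Let $A^*(N,d,\varepsilon)$ be the least number such that every population with at most $N$ members and degeneracy at most $d$ has an $\varepsilon$-rescue with at most that many brokers.

**Corollary 6.** *Fix $b>3/2$, an integer $k>b$ with $k\ge3$, and a sufficiently small $\delta>0$. For either fitness function, uniformly over $k\le d<N$ and $0<\varepsilon\le1/2$,*

$$A^*(N,d,\varepsilon)=\Theta\left(d+\log N+\log\frac1\varepsilon\right).$$

## 6. Discussion

When $\Lambda>1$, no internal structure prevents a population from being rescued. The construction has two parts. The cores make each large group act as a single unit, and the chain makes the competition between the two units favor cooperation. Inside the blocs, the proofs use only that fitness lies between $F(-1)$ and $F(b)$. The societies could therefore play other games with fitness in this range.

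The results have limits. The broker network is chosen for the given $b$ and $\delta$, and the constants are large and not optimized. The interpretation as a long-run share of cooperation requires mutations to be rare compared with the time to fixation.

Several questions remain open. We do not know whether the term $e^{Cn}$ in Theorem 2 is necessary, or whether $\log N$ brokers are necessary at large $\delta$. We make no claim that the condition $\Lambda>1$ is necessary. It would also be valuable to determine the cost of a rescue at a fixed positive mutation rate.

## 7. Methods

Let $\kappa=F(b)/F(-1)$, which bounds the ratio of any two fitness values. We write $\mathcal L$ for the generator of the process.

**Arrows.** We use the usual graphical representation [17]. For each node $x$ and neighbor $w$, *arrows* at $x$ pointing to $w$ arrive at rate $\kappa/k_x$. Each carries an independent uniform mark in $[0,1]$. Node $x$ copies $w$ if the mark is at most

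$$\frac{k_xF(f_w)}{\kappa\sum_{z\sim x}F(f_z)}\in[\kappa^{-2},1].$$

This gives the correct rates, and each node has arrows at total rate $\kappa$. An arrow with mark at most $\kappa^{-2}$ is *sure*, since it is followed in every state. Sure arrows from $x$ to $w$ arrive at rate $1/(\kappa k_x)$.

**Relays.** Take a node $z$ and a list of $j$ other nodes. For each listed node, prescribe a neighbor that is either $z$ or earlier in the list. A *relay* is the following event during one unit of time. Node $z$ has no arrow, and the listed nodes have exactly one arrow each. These arrows occur in order, are sure, and point to the prescribed neighbors. After a relay, all listed nodes hold the strategy of $z$. Its probability is

$$\frac{e^{-\kappa(j+1)}}{j!}\prod_{x\text{ listed}}\frac1{\kappa k_x}. \tag{2}$$

**Freezing.** Given a set $H$ of nodes, the *frozen process* is the one in which nodes of $H$ never update. Let $R_t$ be the total rate at which they would otherwise change strategy in the current state.

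**Lemma 7.** *(a) The probability that some node of $H$ ever changes is at most $\mathbb E_{\rm fr}\int_0^\infty R_t\,dt$.*

*(b) Suppose that an event concerning $[0,T]$ has frozen probability at least $3/4$, and that $\mathbb E_{\rm fr}\int_0^TR_t\,dt\le\mu$. Then in the true process, with probability at least $e^{-4\mu}/2$, the event occurs and no node of $H$ changes by time $T$.*

*Proof.* Up to the first change in $H$, the true process is the frozen process killed at rate $R_t$. Given the frozen path, it survives to time $T$ with probability $\exp(-\int_0^TR_t\,dt)$. Part (a) follows from $1-e^{-x}\le x$. For (b), Markov's inequality shows that with frozen probability at least $1/2$ the event occurs and the integral is at most $4\mu$. ∎

**Sweeping.** A relay through $j$ nodes can have probability as small as $e^{-cj\log j}$. The next lemma removes the logarithm, which is needed for the upper and lower bounds to match. Write $k_x(X)$ for the number of neighbors of $x$ in $X$, and put

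$$\beta(X)=\sum_{x\notin X}\frac{k_x(X)}{k_x}.$$

**Lemma 8.** *Let $X$ be a nonempty proper subset of the nodes of a connected graph. Let $S$ be a strategy, and put $T=2|X|+3$.*

*(a) Suppose that all outside neighbors of $X$ play $S$ and are frozen. With probability at least $e^{-C|X|}$, all of $X$ plays $S$ at time $T$.*

*(b) Suppose that all nodes outside $X$ play $S$. With probability at least $e^{-C(|X|+\beta(X))}$, strategy $S$ fixes by time $T$ and no node outside $X$ ever changes.*

In particular, on every connected graph with $M$ nodes,

$$\rho_{\mathrm C},\ \rho_{\mathrm D}\ \ge\ e^{-CM}. \tag{3}$$

---

# Supplementary Information

## S1. Sweeping a set: proof of Lemma 8

We convert $X$ roughly in order of distance from its complement. Some nodes receive a head start, so that a typical node has many converted neighbors when its turn comes. The random head starts are in the spirit of the random shifts of Miller, Peng and Xu [18].

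**The schedule.** For $y\in X$, let $D(y)\in[1,|X|]$ be its distance to the complement of $X$. Choose a *parent* of $y$ among its neighbors at distance $D(y)-1$. Let $\xi_y$, for $y\in X$, be independent, with $\mathbb P(\xi_y\ge j)=2^{-j}$ for $j=0,1,\dots$. Define

$$\ell_y=\max_z\{\xi_z-D(z)+D(y)\},\qquad t_y=2D(y)-\ell_y,$$

where $z$ ranges over $y$ and its descendants. Then $\ell_y\ge\xi_y\ge0$. Each $z$ has at most one ancestor at each distance, so

$$\mathbb E\sum_y\ell_y\le\sum_z\mathbb E\,\frac{\xi_z(\xi_z+1)}2=2|X|.$$

Call a neighbor $w$ of $y$ *earlier* if $w\notin X$ or $t_w<t_y$. Let $n_y$ be the number of earlier neighbors. The parent $w$ is always earlier, because $\ell_w\ge\ell_y-1$ if $w\in X$.

Suppose that $y$ has $\chi_y$ children and $k'=k_y-1-\chi_y$ neighbors that are neither its parent nor its children. None of these $k'$ neighbors is a descendant of $y$, so their variables $\xi_w$ are independent of $\ell_y$. Each of them is earlier if it lies outside $X$ or has $\xi_w\ge\ell_y+3$. Given $\ell_y$, the number $n_y$ therefore dominates $1+\mathrm{Bin}(k',q)$, where $q=2^{-\ell_y-3}$.

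We have $\mathbb E[1/(1+\mathrm{Bin}(k',q))]\le1/((k'+1)q)$ and $k_y\le(k'+1)2^{\chi_y}$. Jensen's inequality gives

$$\mathbb E\log_2(k_y/n_y)\le\mathbb E\ell_y+3+\chi_y.$$

Since $\sum_y\chi_y\le|X|$, we can fix an outcome of the $\xi_y$ for which

$$\sum_{y\in X}\big(\ell_y+\log_2(k_y/n_y)\big)\le8|X|. \tag{4}$$

**The event.** Define time slots $I_j=[j,j+1)$ for $j\ge1$, and $I_j=[2^{j-1},2^j)$ for $j\le0$. The slot $I_{t_y}$ has length at least $2^{-\ell_y}$. Let $J_y$ run from the start of this slot to time $2D(y)+3$. Then $|J_y|\le\ell_y+3$, and the slots of all neighbors of $y$ in $X$ end by the end of $J_y$.

Require that each $y\in X$ has exactly one arrow during $J_y$, and that this arrow lies in $I_{t_y}$, is sure, and points to an earlier neighbor. These requirements are independent. By (4), their joint probability is at least

$$\prod_{y\in X}e^{-\kappa(\ell_y+3)}\,2^{-\ell_y}\frac{n_y}{\kappa k_y}\ge e^{-C|X|}.$$

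In case (a), every $y$ plays $S$ from its required arrow onward. This follows by induction over the arrows in time order. The required arrow copies an $S$-player. The next arrow at $y$ comes after $J_y$, when all neighbors of $y$ play $S$.

In case (b), require also that no node outside $X$ has an arrow into $X$ during $[0,3]$. This is independent of the other requirements and has probability $e^{-3\kappa\beta(X)}$. All nodes with $D(y)=1$ have had their required arrows by time 3. The same induction now also shows that outside nodes only ever copy $S$-players. ∎

## S2. A single star

Consider an isolated star with $B$ leaves. Let $\varphi_{\mathrm C}$ and $\varphi_{\mathrm D}$ be the fixation probabilities of a single cooperator and a single defector placed at the hub.

Start from any state and freeze the hub. Each leaf adopts the hub's strategy at rate one. Hence $\mathbb E_{\rm fr}\int R_t\,dt\le\kappa$, and all leaves agree with the hub at time $\log(4B)$ with probability at least $3/4$. Lemma 7(b), applied over successive intervals, gives

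$$\varphi_{\mathrm C},\varphi_{\mathrm D}\ge\tfrac12e^{-4\kappa},\qquad\mathbb E[\text{absorption time}]\le2e^{4\kappa}\log(4B). \tag{5}$$

Suppose that $j$ leaves cooperate. Let $u^1_j$ and $u^0_j$ be the probabilities that cooperation fixes when the hub cooperates and defects, respectively. Put $\Delta_j=u^1_j-u^0_j$ and $Z^i_j=B-j+r_ij$. A cooperating hub switches at rate $(B-j)/Z^1_j$, and a defecting hub at rate $r_0j/Z^0_j$. First-step analysis gives

$$u^1_{j+1}-u^1_j=\frac{\Delta_j}{Z^1_j},\qquad u^0_{j+1}-u^0_j=\frac{r_0\Delta_{j+1}}{Z^0_{j+1}}\qquad(0\le j<B).$$

Subtracting, we get $\Delta_{j+1}(1+r_0/Z^0_{j+1})=\Delta_j(1+1/Z^1_j)$. Since $\Delta_0=\varphi_{\mathrm C}$ and $\Delta_B=\varphi_{\mathrm D}$, the quantity $\log(\varphi_{\mathrm D}/\varphi_{\mathrm C})$ is a Riemann sum for the integral in (1), up to $O(1/B)$. Therefore

$$\left(\frac{F(b-1)}{F(0)}\right)^2\frac{\varphi_{\mathrm C}}{\varphi_{\mathrm D}}\longrightarrow\Lambda\qquad(B\to\infty). \tag{6}$$

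For exponential fitness, $r_0=r_1=e^{-\delta}$ and the integral equals $\delta$. Thus $\log\Lambda=\delta(2b-3)$.

For linear fitness, expansion gives $\log\Lambda=\delta(2b-3)+O(\delta^2)$. If $b\ge2$, convexity bounds the integral of the first term in (1) by $(1+1/r_1)/2\le1+\delta/(2+2\delta)$. The integral of the second term is at least $r_0=1-\delta$. Hence

$$\log\Lambda\ge2\log(1+\delta)-\delta-\frac{\delta}{2+2\delta}.$$

The right side is concave on $[0,1]$, vanishes at 0, and is positive at 1. It is therefore positive on $(0,1)$.

## S3. A chain of stars

Assume $\Lambda>1$ and put $\lambda=\sqrt\Lambda$. Consider stars $1,\dots,\ell$ of the chain, numbered from a gate $g$. Let $z$ be the node that follows hub $\ell$. It is either the next hub or the other gate.

**Lemma 9.** *There are constants $B$, $a>0$ and $C_0>0$, and a function $v$ on the states of a star with $B$ leaves, with the following properties. The function $v$ vanishes on the all-cooperator state and lies in $[a,2]$ on every other state. If $v_i$ is its value on star $i$, then*

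$$V=\sum_{i=1}^{\ell}\lambda^iv_i\quad\text{satisfies}\quad\mathcal LV\le C_0-aV\quad\text{whenever $z$ cooperates.} \tag{7}$$

*Proof.* For a state of the isolated star, let $\psi$ be the probability that defection fixes, and let $\vartheta$ be the expected absorption time. Put

$$v=\psi+K\vartheta/B,\qquad K=4\kappa(1+\lambda)+1.$$

By (5), $v=\psi+o(1)$ as $B\to\infty$. Thus $v\le2$ for large $B$. Also $v$ is positive except on the all-cooperator state.

We group the terms of $\mathcal LV$. A star is *pure* if all its nodes agree, and *mixed* otherwise. A pure star changes only when its hub copies one of its two outside neighbors, each at rate at most $\kappa/B$. The jump in $v$ is then $\varphi_{\mathrm D}+o(1)$ for a cooperating star, and $-\varphi_{\mathrm C}+o(1)$ for a defecting star.

*A mixed star $j$.* In isolation, $v_j$ has drift $-K/B$. In the chain, the leaves have the same rates and the same fitness as in isolation. The hub's switching rate differs by at most $2\kappa/B$. So $\mathcal Lv_j\le(4\kappa-K)/B$. The pure stars next to $j$ add at most $4\kappa\lambda^{j+1}/B$ to $\mathcal LV$ by copying hub $j$. The total for this group is at most $-\lambda^j/B$.

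*A pure defecting star $j$ next to a pure cooperating star.* Their hubs have payoffs $o(1)$ and $b-1+o(1)$. Their leaves have payoffs $0$ and $b-1$. The two copying events between the hubs contribute at most

$$\frac{\lambda^j}B\left[\lambda\frac{F(0)}{F(b-1)}\varphi_{\mathrm D}-\frac{F(b-1)}{F(0)}\varphi_{\mathrm C}+o(1)\right].$$

By (5), (6) and $\lambda<\Lambda$, this is at most $-c\lambda^j/B$ for large $B$.

*The ends.* If star 1 is pure, copying $g$ contributes at most $C_0=2\kappa\lambda/B$. If star $\ell$ is pure, copying the cooperator $z$ matters only when that star defects. It then contributes at most $-c\lambda^\ell/B$.

Now fix a large $B$. Every group is nonpositive, apart from the term due to $g$. If $V>0$, let $j$ be the last star that contains a defector. One of the groups contributes at most $-c\lambda^j/B$, while $V\le2\lambda^{j+1}/(\lambda-1)$. This proves (7) for a sufficiently small $a$. ∎

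The next lemma bounds the total exposure of $z$ to defection.

**Lemma 10.** *Let $g$ be the gate of a bloc $W$ of inertia at most $\Gamma$. Start from any state in which $z$ cooperates, and let $\tau$ be the first time $z$ defects. If $V_0$ is the initial value of $V$, then*

$$\mathbb E\int_0^\tau\mathbf 1\{\text{hub }\ell\text{ defects}\}\,dt\le C\lambda^{-\ell}\big(V_0+e^{2\Gamma}k_g\big).$$

*Proof.* Let $\sigma$ be the smaller of $\tau$ and the first time when $W$ and stars $1,\dots,\ell$ all cooperate. The integrand vanishes between $\sigma$ and $\tau$. We stop the process at $\sigma$ and bound $\mathbb E\sigma$.

Put $V^*=2C_0/a$. Above this level, $\mathcal LV\le-C_0$. So from any state, the expected wait until $V\le V^*$ or until $\sigma$ is at most $V/C_0$.

When $V\le V^*$, we begin a *trial*. At that moment only the first $\ell_0$ of the $\ell$ stars can contain defectors, where $1\le\ell_0\le\ell$ and $\ell_0$ is bounded by a constant. The node following hub $\ell_0$ cooperates. In the next unit of time we look for a relay from that node through stars $\ell_0,\dots,1$, each hub before its leaves, and finally to $g$. By (2), its probability lies between $c/k_g$ and $1/k_g$.

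If the relay fails, the trial ends. If it succeeds and $\sigma$ has not occurred, then $g$ and all $\ell$ stars cooperate, and the trial continues for a further time $e^\Gamma k_g$. The stars keep cooperating as long as $g$ and $z$ do. By (I1), $\sigma$ then occurs during the trial with probability at least $e^{-\Gamma}$.

The expected number of trials is therefore at most $Ce^\Gamma k_g$. Given the past, each trial has expected length at most $1+e^\Gamma$. Since $\mathcal LV\le C_0$, the expected value of $V$ at its end is at most $Ce^\Gamma$. The expected wait for the next trial is thus also at most $Ce^\Gamma$. Hence

$$\mathbb E\sigma\le V_0/C_0+Ce^{2\Gamma}k_g.$$

Dynkin's formula and (7) give $a\,\mathbb E\int_0^\sigma V\,dt\le V_0+C_0\,\mathbb E\sigma$. Finally, $V\ge a\lambda^\ell$ whenever hub $\ell$ defects. ∎

## S4. Two blocs: proof of Theorem 1

Put $r=k_1/k_2$. Suppose that all of bloc $j$ cooperates, and number the stars from the other bloc. Bloc $j$ keeps cooperating as long as its gate does. That gate switches at rate at most $\kappa/k_j$, and only while hub $L$ defects. If it never switches, cooperation fixes. Lemma 10 with $\ell=L$ gives

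$$\mathbb P(\text{defection fixes})\le C\lambda^{-L}\big(V_0/k_j+e^{2\Gamma}r\big). \tag{8}$$

**A cooperator at a gate.** By (I1), it converts its bloc with probability at least $e^{-\Gamma}$. At that time $V\le C\lambda^L$. The right side of (8) is then at most $1/2$, provided that $k_0$ and the constant in the theorem are large enough. Hence

$$M\rho_{\mathrm C}\ge e^{-\Gamma}/2.$$

**A defector anywhere.** A defector in a bloc must first reach the gate of that bloc. At that time $V=0$ and the other bloc cooperates, so (I2) and (8) apply. For a defector in the chain, we number the stars from the nearer bloc, so that $V_0\le C\lambda^{L/2}$. Summing over all starting nodes gives

$$M\rho_{\mathrm D}\le C(e^\Gamma+L)\,e^{2\Gamma}r\,\lambda^{-L/2}.$$

Under the assumed bound on $L$, this is at most $\varepsilon e^{-\Gamma}/2$. The first two claims follow.

**A cooperator in the chain.** Suppose also that $L\ge C\log k_1$. Place a single cooperator at a hub $z$ in the middle third of the chain, and let $R$ be a constant. By (2), a relay converts the $2R+1$ stars centered at $z$ with probability at least some $c_R>0$.

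After the relay, the leaves of $z$ cooperate as long as $z$ does. So $z$ can switch only by copying an adjacent hub. We apply Lemma 10 on each side of $z$, where $\ell\ge L/3-1$ and $V_0\le C\lambda^{\ell-R}$. The probability that $z$ ever defects is at most

$$C\big(\lambda^{-R}+e^{2\Gamma}k_1\lambda^{-L/3}\big).$$

Choose $R$, and then the constant in the theorem, large enough that this is at most $1/2$ and that $c_RL/8>1$. There are at least $L/4$ choices of $z$, so $M\rho_{\mathrm C}\ge c_RL/8>1$. ∎

## S5. Stars of societies: proof of Theorem 2

List the societies in order of decreasing size and assign them alternately to two groups. Add $k_0$ isolated brokers to each group, and treat these as societies of size one. Give each group a new gate $g$, tied to the prescribed member of each of its societies. The two gate degrees differ by at most one. By Theorem 1, it suffices to show that each bloc $W$ has inertia at most $C\min\{N,e^{Cn}\}$.

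**The bound $CN$.** Apply Lemma 8(a) to $X=W\setminus\{g\}$. Require also that $g$ has no arrow before time $2|X|+3$, which is an independent event. This gives (I1) with $\Gamma=CN$. The sum in (I2) is at most $|W|\le CN$.

**The bound $e^{Cn}$.** Freeze $g$ as a cooperator. A society that fully cooperates then continues to do so. Apply Lemma 8(a) to one society over successive intervals of length $2n+3$. The probability that it still contains a defector at time $t$ is at most $2e^{-t/\theta}$, where $\theta=e^{Cn}$.

Put $T=\theta\log(8k_g)$. With frozen probability at least $3/4$, all societies of the bloc cooperate at time $T$. Each society and the outside neighbor contribute at most $\kappa/k_g$ to $R_t$, so

$$\mathbb E_{\rm fr}\int_0^TR_t\,dt\le2\kappa\theta+\kappa T/k_g\le C\theta.$$

Lemma 7(b) gives (I1) with $\Gamma=C\theta$.

By Lemma 7(a), a single defector in a society reaches $g$ with probability at most $2\kappa\theta/k_g$. The bloc has at most $nk_g$ such starting nodes. The sum in (I2) is therefore at most $1+2\kappa\theta n$. ∎

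## S6. Cores: proof of Theorem 4

We may replace $d$ by $\max\{d,1\}$. Form the same two groups as in Section S5, including the isolated brokers. The smaller group has at least $(N-n)/2$ members.

Let $h$ be the least power of two with $h\ge16\kappa^2d$. For a group $U$ of size $u$, add a core $H$ of $h$ brokers, each tied to every node of $U$. One core node is the gate, so $k_g=u+1$. The ratio of the two gate degrees is at most $4N/(N-n+1)$. By Theorem 1, it suffices to show that each bloc has inertia at most $Ch$.

**Defection dies out under a cooperating core.** Freeze $H$ as cooperators. Let $m_x(t)$ be the probability that $x\in U$ defects. Define a matrix on $U$ by $Q_{xy}=\mathbf 1\{x\sim y\}/k_x$, where the degrees include ties to the core. Then $m'\le(\kappa Q-I)m$ in each coordinate. Since $Q$ is nonnegative,

$$m(t)\le e^{t(\kappa Q-I)}m(0).$$

The matrix $Q$ is self-adjoint for the inner product $\langle\phi,\phi'\rangle=\sum_xk_x\phi_x\phi'_x$. We bound its top eigenvalue by a standard orientation argument, as in [19]. Degeneracy allows us to orient the ties within $U$ with all out-degrees at most $d$. Since $k_x\ge h$,

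$$\langle\phi,Q\phi\rangle=2\sum_{x\to y}\phi_x\phi_y\le\sum_{x\to y}\left(4\kappa\phi_x^2+\frac{\phi_y^2}{4\kappa}\right)\le\left(\frac{4\kappa d}h+\frac1{4\kappa}\right)\langle\phi,\phi\rangle\le\frac{\langle\phi,\phi\rangle}{2\kappa}.$$

Thus $e^{t(\kappa Q-I)}$ has norm at most $e^{-t/2}$. We also have $\sum_{x\in U}k_x\le u(h+2d)$ and $\sum_{x\in U}1/k_x\le u/h$. The Cauchy–Schwarz inequality gives

$$\sum_{x,y\in U}\big(e^{t(\kappa Q-I)}\big)_{xy}\le2ue^{-t/2}. \tag{9}$$

The left side bounds the expected number of defectors in $U$ from any start. It also bounds the sum of these expectations over all starts with a single defector in $U$.

Each defector in $U$ contributes at most $\kappa h/u$ to $R_t$. By Lemma 7(a) and (9), the sum in (I2) is at most $h+4\kappa h$.

Now start from any state in which $H$ cooperates, and put $T=2\log(8u)$. By (9), all of $U$ cooperates at time $T$ with frozen probability at least $3/4$. Allowing for the outside neighbor of the gate,

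$$\mathbb E_{\rm fr}\int_0^TR_t\,dt\le4\kappa h+\kappa T/u\le Ch.$$

By Lemma 7(b), with probability at least $e^{-Ch}$ the whole bloc cooperates at time $T$ and no core node has changed.

**The gate converts the core.** Suppose that a set $J\subset H$ cooperates, where $g\in J$ and $j=|J|\le h/2$ is a power of two. We double $J$ in two units of time.

First, require that no node of $J$ has an arrow during $[0,2]$. This has probability $e^{-2\kappa j}$.

Call $x\in U$ *marked* if it has exactly one arrow during $[0,2]$, and this arrow lies in $[0,1]$, is sure, and points into $J$. This has probability $e^{-2\kappa}j/(\kappa k_x)$. The mean of $k_x$ over $U$ is at most $2h$. By Jensen's inequality, the marked fraction of $U$ has mean at least $2c_1j/h$ for a constant $c_1>0$. Since this fraction is at most one, it is at least $c_1j/h$ with probability at least $c_1j/h$.

Condition on such an outcome. Each node of $H\setminus J$ independently has probability at least $cj/h$ of having exactly one arrow in $(1,2]$, which is sure and points to a marked node. Such a node cooperates at time 2. Split $H\setminus J$ into $j$ parts of size at least $h/(2j)$. Each part contains such a node with probability bounded below by a positive constant.

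The doubling therefore succeeds with probability at least $(c_1/h)e^{-Cj}$. Starting from $J=\{g\}$, all $\log_2h$ doublings succeed with probability at least $e^{-Ch}$. They take time $2\log_2h$, and $g$ cooperates throughout. Together with the preceding step, this proves (I1) with $\Gamma=Ch$.

The construction uses $2h+2k_0+(B+1)L$ brokers and gives each member $h$ new ties. Since $k_1\le N+k_0+1$, both claims of the theorem follow. ∎

## S7. A clique: proof of Theorem 3

Let $A=\lceil\gamma n\rceil$, which bounds the number of brokers. The constants $C$ and $c$ below do not depend on $\gamma$. Let $j$ be the number of cooperating members.

Every member $x$ has $|y_x-j/n|\le C\gamma$. Up to factors $1\pm C\gamma$, cooperating members therefore have fitness $F(bj/n-1)$, defecting members have fitness $F(bj/n)$, and all members see the same total fitness among their neighbors. Also $F(f-1)/F(f)\le r_1<1$ for $0\le f\le b$. For $0<j<n$ it follows that

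$$\frac{\text{rate of }j\to j+1}{\text{rate of }j\to j-1}\le(1+C\gamma)\left(r_1+\frac{\kappa A}j\right).$$

Put $j_0=KA$ for a large integer constant $K$, and take $\gamma$ small. Then $j_0\le n/2$, and the ratio is at most $r=(1+r_1)/2<1$ for $j_0<j<n$. In this range $r^{-j}$ is a supermartingale. From $j=j_0+1$, the process thus reaches $n$ before $j_0$ with probability at most $r^{n/2-1}$. From $j=n-1$, this probability is at most $r$.

If $j\le j_0$, the set $X$ of all cooperators has $|X|\le CA$, and

$$\beta(X)\le A+\frac{n|X|}{n-1}\le CA.$$

By Lemma 8(b), with probability at least $e^{-CA}$ defection fixes without $j$ ever exceeding $j_0$. The expected number of excursions above $j_0$ is therefore at most $e^{CA}$. For small $\gamma$, cooperation fixes from any state with $j\le j_0$ with probability at most

$$e^{CA}r^{n/2-1}\le e^{-cn}.$$

Hence $\rho_{\mathrm C}\le e^{-cn}$ and $\rho_{\mathrm D}\ge\frac n{n+A}(1-r)(1-e^{-cn})$. Decreasing $\gamma$ if necessary completes the proof. ∎

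## S8. Expanders: proof of Theorem 5

### S8.A. A potential function

On any connected graph, let $P$ be the random walk matrix. It is self-adjoint for $\langle\phi,\phi'\rangle=\sum_xk_x\phi_x\phi'_x$. Put $p_x=(P^2)_{xx}$. Let $e_x$ be the number of neighbors that disagree with $x$, and let $\partial=\frac12\sum_xe_x$ be the number of discordant ties. Define

$$\Phi(s)=\langle s,\mathbf 1\rangle+\delta\langle s,\Pi s\rangle,\qquad\Pi=\tfrac12(I+P)(bP-I).$$

The first term is the degree-weighted count of cooperators used in [3,4]. The second is chosen so that the drift involves only $bp_x-1$, the combination that appears in the weak-selection criterion of [3].

For small $\delta$, switching $x$ to cooperation increases $\Phi$ by an amount between $k_x/2$ and $2k_x$. We claim that

$$\mathcal L\Phi=\frac\delta2\sum_xe_x(bp_x-1)+O(\delta^2\partial), \tag{10}$$

where the implied constant depends only on $b$.

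To see this, let $q_x$ be the probability that $x$ copies a cooperator. Take covariances over a uniformly random neighbor of $x$. Since $y_x(1-y_x)\le e_x/k_x$,

$$q_x-y_x=\delta\operatorname{Cov}_x(s,f)+O(\delta^2e_x/k_x)=O(\delta e_x/k_x).$$

We sum with weights $k_x$ and use $f=(bP-I)s$. This gives

$$\mathcal L\langle s,\mathbf 1\rangle=\delta\langle s,(I-P^2)(bP-I)s\rangle+O(\delta^2\partial).$$

Next, node $x$ switches at rate $(1+O(\delta))e_x/k_x$. A switch changes $\langle s,\Pi s\rangle$ by $2(1-2s_x)k_x(\Pi s)_x+k_x\Pi_{xx}$, which is $O(k_x)$. Hence

$$\mathcal L\langle s,\Pi s\rangle=2\langle(P-I)s,\Pi s\rangle+\sum_xe_x\Pi_{xx}+O(\delta\partial).$$

Since $2(P-I)\Pi=-(I-P^2)(bP-I)$ and $\Pi_{xx}=(bp_x-1)/2$, equation (10) follows.

Now consider a conjoining of $G$ with at most $A$ brokers. Members have degree at least $k$, so

$$\sum_xe_xp_x\le\frac{2\partial}k+\Sigma,\qquad\text{where}\quad\Sigma=\sum_{w\text{ broker}}\frac1{k_w}\sum_{x\sim w}\frac{e_x}{k_x}\le A.$$

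Put $\alpha=\delta(1-b/k)/2$. For a sufficiently small $\delta_0(b,k)<1$ and a constant $K=K(b,k)\ge1$, we obtain

$$\mathcal L\Phi\le-\alpha(\partial-K\Sigma)\qquad(0<\delta\le\delta_0). \tag{11}$$

From here on, constants may also depend on $k$ and $\eta$, but not on $\gamma$.

### S8.B. Few brokers

Let $A=\lfloor\gamma\log N\rfloor$, and let $\bar k$ be the mean degree of the conjoining. Then

$$\Phi(\mathbf 1)=M\bar k\,(1+\delta(b-1)). \tag{12}$$

Put $Y=\Phi$ if the mutant is a cooperator, and $Y=\Phi(\mathbf 1)-\Phi$ if it is a defector. In both cases $Y$ lies between one half and twice the total degree of the mutants.

For a single mutant at $x$, the value of $Y$ is $k_x(1+\delta\Pi_{xx})$ in the first case, and $k_x(1+2\delta(b-1)-\delta\Pi_{xx})$ in the second. We have $\sum_xk_xp_x=M$, and $\bar k\ge b$ for large $N$. Thus $\sum_xk_x\Pi_{xx}\le0$, and

$$\mathbb EY_0\le\bar k\quad\text{(cooperator)},\qquad\mathbb EY_0\ge\bar k\,(1+2\delta(b-1))\quad\text{(defector)}. \tag{13}$$

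**The total effect of the brokers is bounded.** By (11), $\mathcal L\Phi$ is always at most $\alpha KA$. It can be positive only in non-absorbing states with $\partial\le KA$.

In such a state, expansion implies that some strategy is held by at most $KA/\eta$ members. The set $X$ of all its players has $|X|\le CA$ and $\beta(X)\le\partial\le KA$. By Lemma 8(b), absorption follows within time $CA$ with probability at least $e^{-CA}$. From any start, the expected total time spent in such states is therefore at most $e^{CA}$.

Dynkin's formula now gives, for every state $s$,

$$\mathbb P_s(\text{cooperation fixes})\,\Phi(\mathbf 1)\le\Phi(s)+E,\qquad E=e^{CA}. \tag{14}$$

**Away from the brokers, the drift has a definite sign.** Call a broker *small* if its degree is less than $4KA$. Let $Z$ consist of all brokers, all members adjacent to small brokers, and all $G$-neighbors of those members. Then $|Z|\le CA^2$.

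Suppose that there are at most $N/2$ mutants and that none lies in $Z$. A broker that is not small contributes at most $2\partial/(4KA)$ to $\Sigma$. For a small broker, consider a neighbor $x$. If $x$ is a member or a small broker, then $x$ and all its neighbors lie in $Z$, so $e_x=0$. Otherwise $e_x/k_x\le2\partial/(4KA)$. Hence $\Sigma\le\partial/(2K)$, and (11) gives $\mathcal L\Phi\le-\alpha\partial/2$.

Every tie from a mutant to a broker is discordant. Together with expansion, this shows that $\partial$ is at least $\eta/k$ times the total degree of the mutants. With $\omega=\alpha\eta/(4k)\le1$, we obtain

$$\mathcal LY\le-\omega Y\quad\text{(cooperator)},\qquad\mathcal LY\ge\omega Y\quad\text{(defector)}. \tag{15}$$

**A random mutant rarely reaches $Z$ early.** Put

$$t^*=\frac{\log N}{4\kappa},\qquad Y^*=e^{\omega t^*/2}=N^{\omega/(8\kappa)}\le N^{1/8}.$$

Choose $\gamma$ so small that $E=o(Y^*)$. Let $m_x(t)$ be the probability that $x$ has been a mutant by time $t$. Then $m_x(0)=1/M$ and $m'\le\kappa Pm$, so $m_x(t)\le e^{\kappa t}/M$. For large $N$, a mutant therefore appears in $Z$ by time $t^*$ with probability at most $N^{-1/2}$.

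Let $\tau$ be the first time at which $Y=0$, or $Y\ge Y^*$, or a mutant lies in $Z$, or $t=t^*$. The inequalities (15) hold before $\tau$.

For a cooperating mutant, $\mathbb E[e^{\omega\tau}Y_\tau]\le\bar k$. Nonzero values of $Y$ are at least $1/2$, so

$$\mathbb P(Y_\tau>0)\le\frac{\bar k}{Y^*}+N^{-1/2}+\frac{2\bar k}{(Y^*)^2}.$$

By (14),

$$\rho_{\mathrm C}\Phi(\mathbf 1)\le\mathbb EY_\tau+E\,\mathbb P(Y_\tau>0)\le(1+o(1))\,\bar k.$$

For a defecting mutant,

$$\mathbb EY_0\le\mathbb E[e^{-\omega\tau}Y_\tau]\le\mathbb E[Y_\tau;\,Y_\tau\ge Y^*]+Y^*N^{-1/2}+1/Y^*.$$

By (14), defection fixes from any state with probability at least $(Y-E)/\Phi(\mathbf 1)$. Using (13), we get

$$\rho_{\mathrm D}\Phi(\mathbf 1)\ge(1-E/Y^*)\,\mathbb E[Y_\tau;\,Y_\tau\ge Y^*]\ge(1-o(1))\,\bar k\,(1+2\delta(b-1)).$$

Comparison with (12) gives $\rho_{\mathrm C}<1/M<\rho_{\mathrm D}$ for large $N$. This proves (a).

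### S8.C. Few ties

Let $\nu=\lceil\gamma N\rceil$. This bounds the number of new ties and, by connectedness, the number of brokers. Let $\Phi_G$ and $\partial_G$ be computed in $G$ alone, and let $j$ be the number of cooperating members.

For the process on $G$ alone, (11) bounds the drift of $\Phi_G$ by $-\alpha\partial_G$. The jumps are at most $2k$, and the total switching rate is at most $2\kappa\partial_G$. The new ties alter the switching rates of at most $(k+1)\nu$ members. For a small constant $\theta>0$, the process on the conjoining therefore satisfies

$$\mathcal Le^{\theta\Phi_G}\le\theta e^{\theta\Phi_G}\big(-\alpha\partial_G/2+C\nu\big).$$

Let $j_0$ be a sufficiently large constant integer multiple of $\nu$. By expansion, $e^{\theta\Phi_G}$ is a supermartingale while $j_0<j<N-j_0$. We take $\gamma$ small enough that $16j_0\le N$.

We have $kj/2\le\Phi_G\le2kj$. From $j=j_0+1$, the process thus reaches $N-j_0$ before $j_0$ with probability at most $e^{-cN}$. When $j\le j_0$, the set $X$ of cooperators has $|X|+\beta(X)\le C\nu$. Counting excursions as in Section S7, we find that cooperation fixes from any such state with probability at most $e^{C\nu-cN}$. This bounds $\rho_{\mathrm C}$.

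Now start from one defecting member, and put $i=N-j$. While $1\le i<8j_0$, we can choose $\lceil\eta i/k\rceil$ cooperating members that each have a defecting $G$-neighbor. Their degrees sum to at most $C\nu$. By the Cauchy–Schwarz inequality, $i$ increases at rate at least $ci^2/\nu$. It decreases at rate at most $i$. Hence $i$ reaches $8j_0$ with probability at least

$$\prod_{i=1}^{8j_0-1}\frac{ci}{\nu}\ge e^{-C\nu}.$$

At $i=8j_0$ we have $\Phi_G(\mathbf 1)-\Phi_G\ge4kj_0$. At $i=j_0$ this difference is at most $2kj_0$. The supermartingale shows that the process goes on to reach $j=j_0$ with probability at least $1-e^{-2\theta kj_0}$. From there, defection fixes with probability at least $1-e^{C\nu-cN}$.

Thus $\rho_{\mathrm D}\ge e^{-C\nu}$. For small $\gamma$ we obtain $\rho_{\mathrm C}/\rho_{\mathrm D}\le e^{C\nu-cN}\le e^{-\gamma N}$, which proves (b). ∎

## S9. Proof of Corollary 6

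For small $\delta$ we have both $\Lambda>1$ and $\delta\le\delta_0(b,k)$. Theorem 4 gives the upper bound. Three populations give the lower bound.

- The clique on $d+1$ nodes gives $A^*\ge cd$ for large $d$, by Theorem 3.
- A $k$-regular expander on $N$ or $N-1$ nodes gives $A^*\ge c\log N$ for large $N$, by Theorem 5(a).
- Two isolated individuals give $A^*\ge1$. By (3), they also give $\varepsilon\ge e^{-C(A^*+2)}$, and hence $A^*\ge c\log(1/\varepsilon)$.

The bound $A^*\ge1$ covers the remaining bounded values of $d$ and $N$. ∎
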